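# Exact INEUS Steps Cannot Replace Simulation: A Sharp Lower Bound for Linear PIDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural solver INEUS of Dupret, Gallon and Cheridito approximates the contractive Feynman–Kac operator of a partial integro-differential equation (PIDE) by regressions that need no simulated paths. Suppose these regressions are exact and respect the terminal condition, as the existing analysis assumes. We show that, for every linear PIDE covered by that analysis, the iterates then stay away from the solution unless they start there. This is one case of a sharp lower bound. Allow any number of exact regressions, arbitrary step sizes, arbitrary affine combinations of iterates, and exact Feynman–Kac steps of cumulative length at most $H$. The solution can be approached uniformly if and only if one Feynman–Kac step of length $H$ already reaches it. For generic initializations, $H$ must therefore cover the whole time horizon. The proof rests on a convolution inequality derived from the Beurling–Malliavin theorem. For fixed hyperparameters and bounded errors, we also prove that the exact iteration diverges factorially on nonlinear PIDEs that are Lipschitz in the unknown and obey a comparison principle.

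## 1 Introduction

PIDEs describe expectations and value functions of processes with jumps. In high dimensions, meshes are too expensive, and the solution is usually represented by a neural network. A basic design question is whether training this network requires simulated trajectories of the process.

**Deep learning for PIDEs.** Physics-informed neural networks (PINNs) [3] avoid trajectories by minimizing a residual, while deep BSDE methods [4] simulate them. INEUS [1], which builds on [2], takes a third route: it repeatedly regresses onto a frozen target containing one sampled jump. For linear PIDEs, Theorem 3.5 of [1] shows that one epoch of $n$ exact regressions approximates the Feynman–Kac contraction $\mathcal T_h$ up to $\mathcal O(h^2/n)+\mathcal O(h^{n+1})$, for fixed $n$ and $h\downarrow0$. It does not control successive epochs. Adaptive relaxation, nonlinear equations and infinite-activity jumps are listed there as open directions. We determine how far the exact-regression analysis can be taken.

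**Lower bounds for iterative methods.** The divergence examples of reinforcement learning [5, 6] use a contractive operator that is spoiled by function approximation. In our setting the exact operator is responsible. Instability of explicit stepping is classical [7] and has recently been studied for neural time stepping [8]. Such arguments exhibit bad data for a given scheme. They leave open whether good initializations or adaptive schemes converge.

The possibility of polynomial acceleration is studied as Krylov solvability [9], where both positive results and examples of failure are known. Adding simulation steps leads to completeness of translates on an interval. Translates of a Gaussian over an arbitrarily short range are complete [11, 12], so shortness alone is no obstruction. To our knowledge, no earlier lower bound covers all initializations and all such schemes.

**Contributions.** Our results concern iterates that satisfy the terminal condition.

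- For every linear PIDE in the setting of [1, Section 3] and every initialization, we find the exact amount of simulated time needed for convergence. Exact INEUS steps and acceleration do not reduce it (Theorem 3.4). The bound extends to inexact regressions through explicit error terms.
- For these PIDEs, no schedule of hyperparameters makes exact INEUS converge from a wrong initialization. At fixed $h$, its one-epoch error grows superexponentially in $n$ (Corollary 3.5).
- For fixed hyperparameters, we characterize the possible growth bounds of the exact linear iteration when the discount rate depends only on time (Theorem 3.6). We also prove factorial divergence for nonlinear PIDEs under Lipschitz and comparison assumptions (Theorem 3.7).

These results are consistent with the one-epoch estimate and the experiments of [1]. They show that a convergence proof for INEUS has to use the inexactness of its regressions. All proofs are in the Appendix.

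## 2 INEUS with acceleration and simulation

Let $D_T=[0,T)\times\mathbb R^d$. We consider the linear PIDE

$$
\mathcal A[u]:=\partial_tu+b^\top\nabla_xu+\tfrac12\operatorname{Tr}[\Sigma\Sigma^\top\nabla_x^2u]+\mathcal I[u]-cu+f=0,\qquad u(T,\cdot)=\varphi, \tag{1}
$$

where $\mathcal I[u](t,x)=\lambda(t,x)\int\big(u(t,x+\gamma(t,x,e))-u(t,x)\big)\,\nu(de)$.

Let $\mathcal C$ be the space of bounded, uniformly continuous functions on $\bar D_T$, and let $\mathcal C_\varphi$ consist of those equal to $\varphi$ at time $T$. Let $\mathcal U$ be the set of functions in $C^{1,2}(D_T)\cap C(\bar D_T)$ with finite jump integral.

We keep the standing assumptions of [1, Section 3]. The functions $c,f,\varphi$ are bounded and uniformly continuous, and $c\ge c_0>0$. The associated jump-diffusion $X$ is well posed and uniformly stochastically continuous. For $y=(t,x)$, write $Y_s=(t+s,X^{t,x}_{t+s})$ and $\Gamma_s=\exp(-\int_0^sc(Y_{s'})\,ds')$. The Feynman–Kac operators

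$$
\mathcal T_hv(y)=\mathbb E_y\Big[\int_0^{\tau}\Gamma_sf(Y_s)\,ds+\Gamma_\tau v(Y_\tau)\Big],\qquad \tau=h\wedge(T-t),
$$

map $\mathcal C$ into itself. Finally, (1) has a solution $u\in\mathcal U\cap\mathcal C_\varphi$, so that $\mathcal T_hu=u$.

With frozen function $v$ and scaling parameter $\xi$, the population minimizer of the INEUS regression is $v+\xi\mathcal A[v]$ [1, Lemma 2.2]. We allow this step to be combined freely with two others. A **run** from $u_0$ is a sequence $v_0=u_0,v_1,\dots,v_N$ in $\mathcal C_\varphi$ in which each $v_j$ is obtained from earlier terms by one of the following rules.

| Step | Update | Symbol |
|---|---|---|
| Regression ($v_i\in\mathcal U$, $\xi\in\mathbb R\setminus\{0\}$) | $v_j=v_i+\xi\mathcal A[v_i]+r_j$ | $P_j=(1+\xi z)P_i$ |
| Combination ($a_i\in\mathbb R$, $\sum a_i=1$) | $v_j=\sum_{i<j}a_iv_i+r_j$ | $P_j=\sum_{i<j}a_iP_i$ |
| Simulation ($h>0$) | $v_j=\mathcal T_hv_i+r_j$ | $P_j=e^{hz}P_i$ |

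The errors $r_j$ are bounded Borel functions on $D_T$ that account for approximation, optimization and sampling. The run is **exact** if they all vanish. All parameters may vary from step to step and may be chosen with knowledge of $u$. This includes Polyak averaging, momentum, Anderson acceleration and GMRES, applied to functions.

The **depth** of a run is the largest sum of simulation lengths $h$ along a chain of dependencies from $v_0$ to $v_N$. Its **symbol** is $P=P_N$, computed from $P_0=1$. If the depth is at most $H$, then

$$
P(z)=\sum_lp_l(z)e^{h_lz},\qquad 0\le h_l\le H,\qquad P(0)=1, \tag{2}
$$

with finitely many real polynomials $p_l$. Let $Q_j$ be the last term of the same recursion started from $P_0=\dots=P_{j-1}=0$ and $P_j=1$. It describes how $r_j$ propagates.

An epoch of INEUS starts from $u^{(k)}$ and makes $n$ regression steps with $\xi=h/n$, ending at some $\tilde u$. It then sets $u^{(k+1)}=(1-\alpha/h)u^{(k)}+(\alpha/h)\tilde u$. It has depth zero and symbol

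$$
p(z)=1+\frac\alpha h\Big[\Big(1+\frac{hz}n\Big)^n-1\Big]. \tag{3}
$$

Under the hypotheses of [1, Theorem 3.5], an epoch is an exact run.

## 3 Divergence analysis

We first reduce a run to a convolution equation in one variable, and then prove a lower bound for all such equations.

### 3.1 Traces of the Feynman–Kac semigroup

Fix $y=(t,x)\in D_T$. For a bounded Borel function $w$, define its **trace** by $\langle w\rangle(s)=\mathbb E_y[\Gamma_sw(Y_s)]$ for $0\le s<T-t$, and by zero for larger $s$. We measure errors by their mean absolute size along trajectories:

$$
\|w\|_y=\mathbb E_y\int_0^{T-t}|w(Y_s)|\,ds,\qquad\text{so that}\qquad \|\langle w\rangle\|_{L^1}\le\|w\|_y\le T\|w\|_\infty .
$$

Let $D=d/ds$, and let $e^{hD}$ denote the shift $\phi\mapsto\phi(\cdot+h)$.

**Lemma 3.1.** *For $v\in\mathcal C_\varphi$, the trace $\langle v-u\rangle(s)$ is continuous and equals $\mathcal T_sv(y)-u(y)$. Every run satisfies, as distributions on $(0,\infty)$,*

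$$
\langle v_N-u\rangle=P(D)\langle u_0-u\rangle+\sum_{j=1}^NQ_j(D)\langle r_j\rangle. \tag{4}
$$

Define the **lifetime** of the initial error by

$$
L_y=\inf\{s\ge0:\langle u_0-u\rangle=0\text{ on }[s,\infty)\},\qquad L(u_0)=\sup_{y\in D_T}L_y\le T.
$$

Thus $\mathcal T_Hu_0=u$ if and only if $H\ge L(u_0)$. In particular, $L(u_0)>0$ whenever $u_0\ne u$.

The lifetime is generically $T$. Indeed, for $y=(0,x)$ the trace of the function $T-t$ is positive on $[0,T)$. Hence $L(u_0+\vartheta(T-t))=T$ for all but at most one $\vartheta\in\mathbb R$. In a hard-constrained network $\varphi+(T-t)v_\theta$, varying $\vartheta$ amounts to varying the output bias.

### 3.2 A convolution inequality on a finite interval

Write $\hat g(z)=\int g(s)e^{-zs}ds$, with $z=\sigma+i\omega$, and set

$$
\Lambda(Q)=\sup_{\omega\in\mathbb R}|Q(i\omega)|e^{-\sqrt{|\omega|}}.
$$

If the initial trace vanished on a neighborhood of $[0,H]$, we could take Fourier transforms in (4) for an exact run. The logarithmic-integral argument from weighted polynomial approximation [13] would then bound $P(0)$. In general, the end $s=0$ contributes boundary terms of arbitrarily high order, over which we have no control. The next result removes them.

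**Proposition 3.2.** *Let $0\le H<L\le T$ and $g\in L^1(0,L)$ with $0\in\operatorname{supp}g$. There is a nonzero smooth function $\psi$, supported in $[0,L-H]$, with the following property. Suppose that*

$$
K*g=\sum_jK_j*g_j\quad\text{on }(-\infty,L),
$$

*where $K$ is a distribution supported in $[0,H]$, the finitely many distributions $K_j$ have compact support in $[0,\infty)$, and $g_j\in L^1(L-T,L)$. All functions are extended by zero. Then*

$$
\sup_{\omega\in\mathbb R}|\hat K(i\omega)\hat\psi(i\omega)|\le\sum_j\Lambda(\hat K_j)\|g_j\|_{L^1}. \tag{5}
$$

No smoothness of $g$ is required, and $\psi$ does not depend on $K$ or on its order.

Titchmarsh's convolution theorem [10] implies that the translates $g(\cdot-h)$, $0\le h\le L$, are complete in $L^1(0,L)$ when $0\in\operatorname{supp}g$. Proposition 3.2 shows that this range can never be shortened. It also gives a class of operators for which Krylov solvability always fails.

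**Corollary 3.3.**

*(i) For every $g\in L^1(0,L)$, extended by zero, and every $0\le H<L$, the translates $g(\cdot-h)$, $0\le h\le H$, are incomplete in $L^1(0,L)$.*

*(ii) Let $\mathsf A$ generate a strongly continuous semigroup $(S_s)$ on a Banach space, with $S_T=0$. If $\mathsf Av=w$ and $0\ne w\in\bigcap_mD(\mathsf A^m)$, then $v$ is not in the closed span of $w,\mathsf Aw,\mathsf A^2w,\dots$*

### 3.3 A sharp lower bound on the simulated time

**Theorem 3.4.** *Consider (1) under the assumptions of Section 2, and let $u_0\in\mathcal C_\varphi$.*

*(i) Let $y\in D_T$, $0\le H<L_y$ and $\varepsilon>0$. There is a constant $\kappa>0$, depending only on the PIDE and on $u_0,y,H,\varepsilon$, such that every run from $u_0$ of depth at most $H$ satisfies*

$$
\|v_N-u\|_y+\sum_{j=1}^N\Lambda(Q_j)\|r_j\|_y\ \ge\ \kappa\sup_{\sigma\ge0}|P(\sigma)|e^{-(H+\varepsilon)\sigma}\ \ge\ \kappa. \tag{6}
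$$

*(ii) The infimum of $\|v_N-u\|_\infty$ over all exact runs from $u_0$ of depth at most $H$ is zero if and only if $H\ge L(u_0)$.*

The constant $\kappa$ is independent of the number of steps and of all their parameters. When $H\ge L(u_0)$, one simulation step gives $u$. Below this threshold, no amount of exact regression or acceleration makes up for the missing time.

Part (i) also covers initializations whose targets violate the terminal condition, so that exact regression is impossible. For any fixed scheme of depth at most $H$, letting the errors $\|r_j\|_y$ tend to zero leaves a final error with lower limit at least $\kappa$.

**Corollary 3.5.** *Consider exact INEUS for (1), started at $u^{(0)}=u_0\ne u$.*

*(i) There is $\kappa>0$ such that, for all epoch-dependent parameters $n_l\ge1$ and $h_l,\alpha_l>0$,*

$$
\|u^{(k)}-u\|_\infty\ge\kappa\sup_{\sigma\ge0}e^{-\sigma}\prod_{l<k}(1+\alpha_l\sigma).
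$$

*Hence the error never falls below $\kappa$, and it tends to infinity if $\sum_l\alpha_l=\infty$.*

*(ii) Fix $h,\alpha>0$ and let $\mathcal T_{h,\alpha}=(1-\alpha/h)I+(\alpha/h)\mathcal T_h$. If an exact epoch from $u_0$ exists for every $n$, then*

$$
\lim_{n\to\infty}\|u^{(1)}-\mathcal T_{h,\alpha}u_0\|_\infty^{1/n}=\infty.
$$

Thus the one-epoch estimate of [1] cannot be made uniform in $n$ for any such initialization.

For fixed hyperparameters, the growth of the error obeys a Denjoy–Carleman condition, in the spirit of the theory of quasi-analytic vectors [18].

**Theorem 3.6.** *Fix $n\ge1$ and $h,\alpha>0$, and let $(m_k)_{k\ge1}$ be positive and nondecreasing. If an infinite exact INEUS run for (1) from some $u_0\ne u$ satisfies*

$$
\|u^{(k)}-u\|_\infty\le m_k^{nk}\quad\text{for all large }k, \tag{7}
$$

*then $\sum_k1/m_k<\infty$. Conversely, if this sum is finite and $c$ depends only on $t$, such a run exists.*

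For example, the error is never eventually bounded by $(k\log k)^{nk}$. When $c=c(t)$, it can be eventually bounded by $(k\log^2k)^{nk}$.

### 3.4 Nonlinear PIDEs

Now let $u$ be a classical solution, with terminal value $\varphi$, of

$$
\mathcal A[u]:=\partial_tu+\mathcal F(t,x,u,\nabla_xu,\nabla_x^2u)+\mathcal I(t,x,u)=0
$$

on the state space $\mathbb R^d$ or $(0,\infty)^d$. We consider $v\in\mathcal U$ with $v-u$ bounded, and make two assumptions.

- **(N1)** $\mathcal F$ is $\Theta$-Lipschitz in its third argument, and $\mathcal I$ is unchanged when a function of $t$ is added to $v$.
- **(N2)** If $\mathcal A[v]\le0$ and $v(T,\cdot)\ge\varphi$, then $v\ge u$. The same holds with all inequalities reversed.

The jump measure may have infinite mass. We use the Bielecki norm [20], $|w|_\sigma=\sup_{t,x}e^{-\sigma(T-t)}|w(t,x)|$.

**Theorem 3.7.** *Assume (N1) and (N2). Fix $n\ge1$ and $h,\alpha>0$ with $\rho:=\alpha/h\le2$, and let $\xi=h/n$. Consider an INEUS run from $u_0$ whose iterates lie in $\mathcal U$, equal $\varphi$ at time $T$ and have bounded distance from $u$. Suppose every regression and every Polyak average has error at most $\delta$ in the supremum norm. If $q\ge2$, $\rho q^n\ge4$ and $\sigma=\Theta+(q+1)/\xi$, then*

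$$
\|u^{(k)}-u\|_\infty\ge(\rho q^n-1)^k\big(|u_0-u|_\sigma-3\delta\big). \tag{8}
$$

*If $\delta=0$, then for all large $k$,*

$$
\|u^{(k)}-u\|_\infty\ge e^{-\Theta T-T/\xi}\Big(\frac{3\rho}4\Big)^k\Big(\frac{kh}{eT}\Big)^{nk}\|u_0-u\|_\infty. \tag{9}
$$

The condition $\rho\le2$ includes the whole contraction range of [1]. By (8), an infinite run can have uniformly bounded error only if $\delta\ge|u_0-u|_\sigma/3$.

## 4 Examples

**Convergence through regression errors.** Let $c=c(t)$ in (1), and set $w(t)=\exp(-\int_t^Tc)$. For a smooth function $\chi$ on $\mathbb R$,

$$
\mathcal A[u+\chi w]=\chi'w. \tag{10}
$$

Take $\chi\neq0$ with compact support in $[0,T)$. Exact INEUS from $u_0=u+\chi w$ is defined for all hyperparameters and all epochs, and it diverges for every fixed choice of them.

In contrast, the functions $v_j=u+\chi(t+j\xi)w(t)$ form a run of regression steps from the same $u_0$. Its errors satisfy $\|r_j\|_\infty\le\frac12\xi^2\|\chi''\|_\infty$, and $v_j=u$ as soon as $j\xi\ge T$. So the error terms in (6) and (8) cannot be omitted.

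**Linear PIDE with quadratic terminal condition.** Dropping the terminal constraint does not repair the exact iteration. The first benchmark of [1], with the parameters used there, has drift $x$, discount rate $2$ and solution

$$
u(t,x)=\|x\|^2+\tfrac12C_0\big(1-e^{-2(T-t)}\big),\qquad C_0=\operatorname{Tr}[\Sigma\Sigma^\top]+\lambda\operatorname{Tr}[\Sigma_J],
$$

where $\Sigma_J$ is the jump covariance. For a constant $a$, one has $\mathcal A[\|x\|^2+a]=C_0-2a$. Hence, for $0<\xi<1$, the unconstrained recursion $v\mapsto v+\xi\mathcal A[v]$ started at $\|x\|^2$ converges to $\|x\|^2+C_0/2$, which is not $u$.

**Nonlinear Hamilton–Jacobi–Bellman and Black–Scholes PIDEs.** Both nonlinear operators of [1] satisfy (N1). For the first, the exponential transformation used in [1] turns $\mathcal A[v]\le0$ into a linear inequality for a bounded function. For the second, $v-u$ satisfies a linear inequality with bounded zeroth-order coefficient. In both cases Itô's formula gives (N2). Theorem 3.7 therefore applies to runs at bounded distance from a classical solution.

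## 5 Conclusions, limitations and future work

For linear PIDEs, exact INEUS steps and affine acceleration do not shorten the time that has to be simulated. The threshold is the lifetime of the initial error, which is generically the whole horizon. The contraction argument of [1] therefore cannot be extended to a convergence theorem for exact regression, even with adaptive parameters.

The constant $\kappa$ is not explicit and depends on the initialization. The weights $\Lambda(Q_j)$ can grow rapidly with the length of a run, so (6) is informative only for accurate regressions. Our nonlinear result requires fixed hyperparameters. None of the results says that INEUS with a finite network and finite training must fail. They indicate that the smoothing effect of training is essential, and quantifying how much smoothing is needed is a natural next step.

## A Proof of theoretical results

### A.1 Classical tools

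Let $\mathbb H=\{z:\operatorname{Re}z>0\}$. Call $\Omega:\mathbb R\to[0,\infty]$ *summable* if $\int\Omega(\omega)(1+\omega^2)^{-1}d\omega<\infty$. We use four known results.

**(T1) Beurling–Malliavin theorem** [14, 15]. If $\Omega$ is Lipschitz and summable, then for every $a>0$ there is a nonzero $\psi\in L^2(\mathbb R)$, supported in $[0,a]$, with $|\hat\psi(i\omega)|\le e^{-\Omega(\omega)}$.

**(T2) Beurling's minimum principle** [16]. Let $E\subset\mathbb H$ be a Borel set with $\iint_{E\cap\{|z|>1\}}|z|^{-2}\,d\sigma\,d\omega=\infty$. If a nonnegative superharmonic function on $\mathbb H$ is at least $\operatorname{Re}z$ on $E$, then it is at least $\operatorname{Re}z$ on $\mathbb H$. This is [17, Theorem 1.1] after the inversion $z\mapsto1/z$.

**(T3) Poisson inequality** [13]. Let $F\not\equiv0$ be entire and polynomially bounded on $\bar{\mathbb H}$. Then $\big|\log|F(i\omega)|\big|$ is summable, and

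$$
\log|F(z)|\le\frac1\pi\int\frac{\sigma\log|F(i\tau)|}{|z-i\tau|^2}\,d\tau,\qquad z\in\mathbb H.
$$

The polynomially bounded case follows from the bounded one on dividing by a power of $1+z$.

**(T4) Phragmén–Lindelöf bounds.** Let $w$ be smooth with support in $[a,a']$, and let $S=\sup_\omega|\hat w(i\omega)|$. Then $|\hat w(z)|\le Se^{-a\sigma}$ for $\sigma\ge0$, and $|\hat w(z)|\le Se^{a'|\sigma|}$ for $\sigma\le0$.

We also need a covering lemma. Here $|E|$ denotes area, and $\Delta(\omega,R)$ is the open disc with center $i\omega$ and radius $R$.

**Lemma A.1.** *Let $E\subset\mathbb H$ be Borel with $\iint_{E\cap\{|z|>1\}}|z|^{-2}<\infty$. For all $\eta>0$ and $R_0\ge1$, there is a summable $1$-Lipschitz function $\Omega\ge R_0$ such that*

$$
|E\cap\Delta(\omega,R)|\le\eta R^2\qquad\text{whenever }R>\Omega(\omega).
$$

*Proof.* Call $\Delta(\omega,R)$ heavy if $|E\cap\Delta(\omega,R)|>\eta R^2$. Dominated convergence gives $|E\cap\Delta(0,R)|=o(R^2)$. If $|\omega|<2R$, then $\Delta(\omega,R)\subset\Delta(0,3R)$. Hence there is $R_1\ge R_0$ such that every heavy disc with $R>R_1$ has $|\omega|\ge2R$.

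For $k\ge1$, let $\mathcal B_k$ be the family of heavy discs with $R>R_1$ and $2^k\le|\omega|<2^{k+1}$. These discs lie in the annulus $V_k=\{2^{k-1}\le|z|\le2^{k+2}\}$. Define

$$
\Omega_k(\tau)=\sup_{\Delta(\omega,R)\in\mathcal B_k}(R-|\tau-\omega|)^+,
$$

with value zero if $\mathcal B_k$ is empty. This function is $1$-Lipschitz, is at most $|\tau|$, and vanishes for $|\tau|<2^{k-1}$.

The region $\{\sigma+i\tau:0<\sigma<\Omega_k(\tau)\}$ is covered by $\mathcal B_k$. By Vitali's lemma, it is covered by the fivefold dilates of a disjoint subfamily. Since these discs are heavy,

$$
\int\frac{\Omega_k(\tau)}{1+\tau^2}\,d\tau\le4^{1-k}\,\frac{25\pi}{\eta}\,|E\cap V_k|.
$$

The right side has a finite sum over $k$, because $|z|^{-2}\ge4^{-k-2}$ on $V_k$ and each point lies in at most four annuli. Thus $\Omega=\max(R_1,\sup_k\Omega_k)$ is summable and $1$-Lipschitz. Every heavy disc satisfies $R\le\Omega(\omega)$. ∎

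### A.2 Proof of Lemma 3.1

Since $\mathcal T_su=u$ and $v-u$ vanishes at time $T$, we have $\mathcal T_sv(y)-u(y)=\langle v-u\rangle(s)$ for all $s\ge0$. The linear parts of the operators $\mathcal T_s$ form a strongly continuous semigroup [1, Proposition 3.2]. So the trace is continuous, and

$$
\langle\mathcal T_hv-u\rangle=e^{hD}\langle v-u\rangle.
$$

Let $v$ be the input of a regression step. Then $\mathcal A[v]$ is bounded, because the iterates and the error of the step are bounded. By Itô's formula and $\mathcal A[u]=0$, the process

$$
\Gamma_s(v-u)(Y_s)-\int_0^s\Gamma_{s'}\mathcal A[v](Y_{s'})\,ds',\qquad 0\le s<T-t,
$$

is a local martingale. It is bounded, hence a martingale, and therefore

$$
\langle v-u\rangle(s)=\langle v-u\rangle(0)+\int_0^s\langle\mathcal A[v]\rangle(s')\,ds'.
$$

This identity extends to $s=T-t$ by continuity, and both sides are constant afterwards. Thus $\langle\mathcal A[v]\rangle=D\langle v-u\rangle$ on $(0,\infty)$. Each of the three steps therefore acts on traces of errors as its symbol prescribes, and (4) follows by induction. ∎

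### A.3 Proof of Proposition 3.2

By scaling, assume $\|g\|_{L^1}=1$, so that $|\hat g|\le1$ on $\bar{\mathbb H}$. Set $\epsilon=(L-H)/4$.

**Step 1: the set where $\hat g$ is small.** Let

$$
E=\{z\in\mathbb H:|\hat g(z)|<e^{-\epsilon\sigma}\}.
$$

Suppose that $\iint_{E\cap\{|z|>1\}}|z|^{-2}=\infty$. Applying (T2) to $-\epsilon^{-1}\log|\hat g|$ gives $|\hat g(z)|\le e^{-\epsilon\sigma}$ on all of $\mathbb H$. By the Paley–Wiener theorem, $g$ then vanishes on $(0,\epsilon)$, contrary to $0\in\operatorname{supp}g$. So the integral is finite. Let $\Omega$ be given by Lemma A.1 with

$$
\eta=\frac{\epsilon}{3L},\qquad R_0=\max(1,2/\epsilon).
$$

**Step 2: the multiplier.** By (T1), there are nonzero functions $\psi_1,\psi_2$, supported in $[0,\epsilon/2]$, such that

$$
|\hat\psi_1(i\omega)|\le e^{-40T\Omega(\omega)},\qquad|\hat\psi_2(i\omega)|\le e^{-\sqrt{1+|\omega|}}.
$$

Then $\psi_2$ is smooth, and $\psi=\psi_1*\psi_2$ is smooth, nonzero and supported in $[0,\epsilon]$. It depends only on $g,H,L,T$.

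Now take $K,K_j,g_j$ as in the proposition, and put

$$
M=\hat K\hat\psi,\qquad A=\sup_\omega|M(i\omega)|,\qquad B=\sum_j\Lambda(\hat K_j)\|g_j\|_{L^1}.
$$

The function $K*\psi$ is smooth and supported in $[0,H+\epsilon]$. Hence $A$ is finite and is attained at some $\omega_0$. By (T4),

$$
|M(z)|\le A\quad(\sigma\ge0),\qquad|M(z)|\le Ae^{(H+\epsilon)|\sigma|}\quad(\sigma\le0). \tag{11}
$$

We assume $A>B$ and derive a contradiction.

**Step 3: the boundary term.** Let $G=\hat\psi_2\sum_j\hat K_j\hat g_j$. It is the transform of a smooth function with compact support in $[L-T,\infty)$, and $|G|\le B$ on the imaginary axis. By (T4), $|G(z)|\le Be^{(T-L)\sigma}$ on $\mathbb H$.

By hypothesis, the smooth function $\psi*(K*g-\sum_jK_j*g_j)$ has compact support in $[L,\infty)$. Its transform is $M\hat g-\hat\psi_1G$, whose modulus on the imaginary axis is at most $A+B$. Another application of (T4) gives

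$$
|M(z)\hat g(z)|\le(A+B)e^{-L\sigma}+B|\hat\psi_1(z)|e^{(T-L)\sigma},\qquad z\in\mathbb H. \tag{12}
$$

**Step 4: decay near the maximum.** Let $R=2\Omega(\omega_0)$ and $\Delta=\Delta(\omega_0,R)$. Denote the right and left halves of $\Delta$ by $\Delta^+$ and $\Delta^-$.

For $|\tau-\omega_0|\le R/4$, we have $\Omega(\tau)\ge R/4$, and $|z-i\tau|\le5R/4$ for all $z\in\Delta^+$. Since $\log|\hat\psi_1|\le0$ on the rest of the imaginary axis, (T3) yields

$$
\log|\hat\psi_1(z)|\le-\frac1\pi\cdot\frac R2\cdot\frac{16\sigma}{25R^2}\cdot10TR=-\frac{16}{5\pi}T\sigma\le-T\sigma,\qquad z\in\Delta^+.
$$

Together with (12) and $A>B$, this gives $|M\hat g|\le3Ae^{-L\sigma}$ on $\Delta^+$. By the definition of $E$,

$$
\log\frac{|M(z)|}A\le\log3-(L-\epsilon)\sigma,\qquad z\in\Delta^+\setminus E.
$$

On $\Delta^+\cap E$ we use $|M|\le A$ and $\sigma\le R$. Combining the two cases,

$$
\log\frac{|M(z)|}A\le\log3-(L-\epsilon)\sigma+LR\,\mathbf 1_E(z),\qquad z\in\Delta^+. \tag{13}
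$$

**Step 5: the mean value inequality.** The function $\log(|M|/A)$ is subharmonic and vanishes at the center of $\Delta$. Moreover, $\iint_{\Delta^\pm}|\sigma|=\frac23R^3$, and $|E\cap\Delta|\le\eta R^2$ by Lemma A.1. Using (11) on $\Delta^-$ and (13) on $\Delta^+$, we obtain

$$
\begin{aligned}
0\le\iint_\Delta\log\frac{|M|}A
&\le\frac23R^3\big[(H+\epsilon)-(L-\epsilon)\big]+\frac{\pi\log3}2R^2+L\eta R^3\\
&\le-\frac43\epsilon R^3+2R^2+\frac13\epsilon R^3=R^2(2-\epsilon R).
\end{aligned}
$$

The last expression is negative because $R\ge2R_0\ge4/\epsilon$. This contradiction shows that $A\le B$, which is (5). ∎

### A.4 Proof of Theorem 3.4

**Proof of (i).** Let $L=L_y$, and denote the left side of (6) by $\mathcal E$. For $s<L$, set

$$
g(s)=\langle u_0-u\rangle(L-s),\qquad g_0(s)=\langle v_N-u\rangle(L-s),\qquad g_j(s)=-\langle r_j\rangle(L-s),
$$

and let these functions vanish for $s\ge L$. By the definition of $L_y$ and continuity of the trace, $g$ is supported in $[0,L]$ and $0\in\operatorname{supp}g$. Each $g_j$ is supported in $[L-T,L]$.

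Put $Q_0=1$, $K=P(-D)\delta_0$ and $K_j=Q_j(-D)\delta_0$, where $\delta_0$ is the Dirac mass at zero. By (2), $K$ is supported in $[0,H]$, and $\hat K(z)=P(-z)$. Reflecting (4) gives $K*g=\sum_{j=0}^NK_j*g_j$ on $(-\infty,L)$.

Since $\Lambda(1)=1$ and $|P(-i\omega)|=|P(i\omega)|$, Proposition 3.2 provides a function $\psi$, independent of the run, such that

$$
|P(i\omega)|\,|\hat\psi(i\omega)|\le\mathcal E,\qquad\omega\in\mathbb R. \tag{14}
$$

In particular, $\mathcal E>0$. By (T3), the function $W(\omega)=\log^+(1/|\hat\psi(i\omega)|)$ is summable. The function $e^{-Hz}P(z)$ is polynomially bounded on $\bar{\mathbb H}$, so (T3) and (14) give

$$
\log|P(\sigma)|\le\log\mathcal E+H\sigma+\frac\sigma\pi\int\frac{W(\omega)}{\sigma^2+\omega^2}\,d\omega,\qquad\sigma>0.
$$

The integral tends to zero as $\sigma\to\infty$. Hence there is $\sigma_0>0$, independent of the run, with

$$
|P(\sigma)|\le\mathcal Ee^{(H+\varepsilon)\sigma}\qquad\text{for }\sigma\ge\sigma_0.
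$$

Increase $\sigma_0$ so that $\hat\psi$ has no zero on the circle $|z|=\sigma_0$. Since $K*\psi$ is supported in $[0,T]$, (T4) and (14) give $|P(-z)\hat\psi(z)|\le\mathcal Ee^{T\sigma_0}$ on this circle. By the maximum principle,

$$
\max_{|z|\le\sigma_0}|P(z)|\le\frac{\mathcal E\,e^{T\sigma_0}}{\min_{|z|=\sigma_0}|\hat\psi(z)|}. \tag{15}
$$

These two bounds prove the first inequality in (6). The second follows from $P(0)=1$.

**Proof of (ii).** If $H<L(u_0)$, choose $y$ with $L_y>H$. Part (i) gives $\|v_N-u\|_\infty\ge\kappa/T$ for all exact runs of depth at most $H$. If $H\ge L(u_0)$, then $\mathcal T_Hu_0=u$. ∎

### A.5 Proof of Corollary 3.3

**Proof of (i).** The claim is clear if $0\notin\operatorname{supp}g$. Otherwise choose $H<H'<L$, and let $\psi$ be given by Proposition 3.2 for $H'$ and $T=L$.

If the translates were complete, there would be measures $\mu_m$ on $[0,H]$ with $\mu_m*g\to g(\cdot-H')$ in $L^1(0,L)$. Apply (5) with $K=\mu_m-\delta_{H'}$, $K_1=\delta_0$ and $g_1=(K*g)\mathbf 1_{(0,L)}$. The Fourier transforms of $\mu_m*\psi-\psi(\cdot-H')$ then tend to zero uniformly, so $\mu_m*\psi\to\psi(\cdot-H')$ as distributions. But each $\mu_m*\psi$ vanishes to the right of $H+\max\operatorname{supp}\psi$, and the limit does not.

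**Proof of (ii).** Choose a continuous linear functional $\ell$ with $\ell(v)\ne0$, and let $\phi(s)=\ell(S_sv)$. Then $\phi$ is smooth, $\phi(0)\ne0$, and $\phi$ vanishes on $[T,\infty)$. For every polynomial $P$, we have $P(D)\phi(s)=\ell(S_sP(\mathsf A)v)$.

Reflect $\phi$ at the right end of its support and apply Proposition 3.2 with $H=0$. The argument leading to (15) gives $|P(0)|\le C\|P(\mathsf A)v\|$, with $C$ independent of $P$. Taking $P(z)=1-zq(z)$ shows that $\|v-q(\mathsf A)w\|\ge1/C$ for every polynomial $q$. ∎

### A.6 Proof of Corollary 3.5

Choose $y$ with $u_0(y)\ne u(y)$, so that $L_y>0$. We apply Theorem 3.4(i) with $H=0$.

For $\sigma\ge0$, Bernoulli's inequality shows that the symbol (3) satisfies $p(\sigma)\ge1+\alpha\sigma$. The symbols of successive epochs multiply, so (6) with $\varepsilon=1$ proves (i).

For (ii), fix $a>0$ and take $\varepsilon=1/a$ and $\sigma=an$ in (6). With $\kappa$ independent of $n$, this gives

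$$
T\|u^{(1)}-u\|_\infty\ge\kappa\,\frac\alpha h\,e^{-n}\big((1+ha)^n-1\big).
$$

Hence $\liminf_n\|u^{(1)}-u\|_\infty^{1/n}\ge(1+ha)/e$ for every $a$. Since $\mathcal T_{h,\alpha}u_0-u$ is bounded and independent of $n$, the claim follows. ∎

### A.7 Proof of Theorem 3.6

**Necessity.** The polynomial (3) has degree $n$, so there are $a,\omega_1>0$ with $|p(i\omega)|\ge(a\omega)^n$ for $\omega\ge\omega_1$. Suppose (7) holds for $k\ge k_0\ge1$. Choose $y$ with $L_y>0$ and apply (14) with $H=0$ and $P=p^k$. This gives

$$
|\hat\psi(i\omega)|\le T\Big(\frac{m_k}{a\omega}\Big)^{nk},\qquad\omega\ge\omega_1,\quad k\ge k_0.
$$

Thus $\log^+(T/|\hat\psi(i\omega)|)\ge k$ for every $k\ge k_0$ with $em_k\le a\omega$. Consequently,

$$
\log^+\frac T{|\hat\psi(i\omega)|}\ge\#\{k\ge k_0:em_k\le a\omega\},\qquad\omega\ge\omega_1.
$$

The left side is summable by (T3). Integrating against $d\omega/\omega^2$ over $[\omega_1,\infty)$ yields

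$$
\sum_{k\ge k_0}\frac1{\max(\omega_1,em_k/a)}<\infty,
$$

and hence $\sum_k1/m_k<\infty$.

**Sufficiency.** We use [19, Theorem 1.3.5], rescaled by a constant. If $a_0\ge a_1\ge\dots>0$ have finite sum, there is a nonzero real smooth function $\chi$, supported in $[0,\sum_ja_j]$, with $\|\chi^{(j)}\|_\infty\le2^j/(a_1\cdots a_j)$ for all $j\ge0$.

Let $C\ge1$ be the sum of the absolute values of the coefficients of $p$. For $j\ge1$, set

$$
a_j=\min\big(a_0,\ 2C/m_{\lceil j/n\rceil}\big).
$$

By dominated convergence, we can choose $a_0\in(0,1]$ so small that $\sum_ja_j<T$.

By (10), exact INEUS from $u_0=u+\chi w$ stays in $\mathcal U\cap\mathcal C_\varphi$, and $u^{(k)}=u+(p(\partial_t)^k\chi)w$. For large $k$ we have $a_{nk}=2C/m_k$. Since $0<w\le1$,

$$
\|u^{(k)}-u\|_\infty\le C^k\max_{j\le nk}\|\chi^{(j)}\|_\infty\le C^k\Big(\frac2{a_{nk}}\Big)^{nk}\le m_k^{nk}.\qquad∎
$$

### A.8 Proof of Theorem 3.7

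Let $v$ be the input of a regression step, so that $\mathcal A[v]$ is bounded. Define

$$
\beta(t)=\frac{|\mathcal A[v]|_\sigma}{\sigma-\Theta}\,e^{\sigma(T-t)}.
$$

By (N1), $\mathcal A[v+\beta]\le\mathcal A[v]-(\sigma-\Theta)\beta\le0$, and likewise $\mathcal A[v-\beta]\ge0$. Assumption (N2) gives $|v-u|\le\beta$, that is,

$$
\xi\,|\mathcal A[v]|_\sigma\ge(q+1)\,|v-u|_\sigma.
$$

The output $v^+=v+\xi\mathcal A[v]+r$ of the step therefore satisfies

$$
|v^+-u|_\sigma\ge q\,|v-u|_\sigma-\delta.
$$

Write $d_k=|u^{(k)}-u|_\sigma$ and $\zeta=\rho q^n-1\ge3$. Since $q\ge2$, the last inner iterate $\tilde u$ of epoch $k$ satisfies $|\tilde u-u|_\sigma\ge q^n(d_k-\delta)$. Since $|1-\rho|\le1$, the Polyak average satisfies

$$
d_{k+1}\ge\rho q^n(d_k-\delta)-d_k-\delta=\zeta d_k-(\zeta+2)\delta.
$$

Because $\zeta+5\le3\zeta$, it follows that $d_{k+1}-3\delta\ge\zeta(d_k-3\delta)$. Iterating this inequality and using $\|\cdot\|_\infty\ge|\cdot|_\sigma$ proves (8).

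For $\delta=0$, choose $q=kh/T$, which is allowed for large $k$. Then $\sigma T=\Theta T+T/\xi+nk$. Inserting $\zeta\ge\frac34\rho q^n$ and $|u_0-u|_\sigma\ge e^{-\sigma T}\|u_0-u\|_\infty$ into (8) proves (9). ∎
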